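# Adaptive Minimax Optimality of Score-based Neural Network Generative Models for All Smoothness Orders and Polynomial Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a score-based generative model (SGM) with a ReLU score network learns a distribution $P_0$ on $\mathbb R^d$ from $n$ samples. Known minimax guarantees in total variation (TV) need light tails, together with either smoothness $s\le2$ or a density bounded away from zero. We remove these restrictions. The network is trained by $\lceil\log_2n\rceil$ rounds of size-penalized denoising score matching, the sampler is the usual reverse SDE, and no parameter depends on $P_0$. We prove a TV bound for every target distribution. It gives the rate $\tilde O(n^{-1/2}t_0^{-d/4})$ at time $t_0$ in every dimension, assuming only a moment of order $d$. For Besov densities of any order $s>0$ and any polynomial tail index, the same model is minimax optimal up to logarithmic factors. We also show that for $s>2$ no argument that combines early stopping with a KL bound can give this rate. Our proof controls the score error in $L^1$ instead.

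## 1 Introduction

Score-based generative models [1, 2] corrupt data with Gaussian noise and produce samples by reversing the corruption. The reverse drift is the score of the noisy law, which is learned by denoising score matching [3]. This paper addresses the following question.

*Is a trained score network statistically optimal when the target density is very smooth, may vanish, and may have heavy tails?*

Existing TV guarantees fall into two groups.

The first group allows high smoothness $s$ but needs a density bounded below on a cube. It includes Oko, Akiyama and Suzuki [4], whose variance argument was revisited in [5], as well as Dou et al. [6] and the Hölder theorem of Gao and Jiao [7].

The second group allows the density to vanish but needs $s\le2$. Zhang et al. [8] treat kernel score estimators for sub-Gaussian targets. Fu and Lee [9], whose work is our starting point, treat ReLU networks. Their main theorem is the bound $\tilde O(n^{-1/2}t_0^{-d/4})$ at the stopping time $t_0$, for sub-Gaussian targets and $d\ge3$. They list higher smoothness, heavier tails and low-dimensional structure as open directions. Gao and Jiao [7] extend this bound to all fixed dimensions and to Euler sampling, again for sub-Gaussian targets.

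For polynomial tails, Yu and Yu [10] obtain a slower rate with a kernel estimator and ask whether it is minimax. For low-dimensional targets, [11] gives score approximation bounds and [12] gives Wasserstein rates.

**Table 1.** TV bounds up to logarithmic factors. Here $\gamma$ is the tail index, smoothness is measured in $L^q$, and $\gamma_*=d+d^2(1-1/q)/s$.

| Paper | Assumption | Estimator | Target | Bound |
|---|---|---|---|---|
| [4, 7] | cube, $p_0$ bounded below | ReLU | $P_0$ | $n^{-s/(2s+d)}$ |
| [8] | sub-Gaussian, $s\le2$ | kernel | $P_0$ | $n^{-s/(2s+d)}$ |
| [9, 7] | sub-Gaussian | ReLU | $P_{t_0}$ | $n^{-1/2}t_0^{-d/4}$ |
| [9, 7] | sub-Gaussian, $s\le2$ | ReLU | $P_0$ | $n^{-s/(2s+d)}$ |
| [10] | $\gamma>1$, $q=2$, $s\le2$ | kernel | $P_0$ | $n^{-1/(2+d/s+(d+\gamma_*)/\gamma)}$ |
| Corollary 1 | $\gamma\ge d$ | ReLU | $P_{t_0}$ | $n^{-1/2}t_0^{-d/4}$ |
| Theorem 4 | $\gamma\ge\gamma_*$, any $s,q$ | ReLU | $P_0$ | $n^{-s/(2s+d)}$ |
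| Theorem 4 | $\gamma<\gamma_*$, any $s,q$ | ReLU | $P_0$ | $n^{-1/(1+d/s+\gamma_*/\gamma)}$ |

### 1.1 Our contributions

**Distribution estimation.** Theorem 3 bounds the error for an arbitrary $P_0$. Theorem 4 deduces the minimax rate for all smoothness orders and tail indices, with no density lower bound and no knowledge of these parameters. In particular, the rate of [10] is not minimax. Tail-dependent rates of this kind are familiar in classical density estimation [13]. What is new, to our knowledge, is that an SGM attains them.

**Local score estimation in $L^1$.** Although trained with a squared loss, our network satisfies an $L^1$ oracle inequality on every region that a small network can describe (Theorem 2). We use an observation of Błasiok et al. [14]: a size-penalized minimizer cannot be improved much by appending a small network. That this kind of property controls other losses is the theme of omniprediction [15]. Our addition is a contraction argument that reaches the threshold $\tilde O(1/n)$ in logarithmically many rounds.

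**Sampling without Girsanov's theorem.** We bound the TV error linearly by the $L^1$ score error. The proof uses duality with the backward Kolmogorov equation, which was applied to SGMs in [16]; see [17] for other work beyond path-space bounds. Proposition 1 shows that the usual KL argument cannot replace this step.

We keep the loss and the reverse SDE of [9], but replace its single empirical risk minimization with a sequence of penalized ones.

Section 2 describes the model, Section 3 states the results, and Section 4 outlines the arguments. Section 5 discusses limitations. Complete proofs are in the appendix.

## 2 Preliminaries and Background

### 2.1 Notations and definitions

The dimension $d\ge1$ is fixed, $n\ge n_0(d)$, and $L=\lceil\log_2n\rceil$. Constants $C,c>0$ depend only on $d$, on the order $r$ below, and on the parameters of the assumptions in force. We write $a\lesssim b$ for $a\le CL^Cb$, so **this symbol hides logarithmic factors**.

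The Euclidean norm is $|\cdot|$, and $[w]_b$ clips each coordinate of $w$ to $[-b,b]$. The vector $Z$ is standard Gaussian, and $\varphi_\sigma$ is the density of $\sigma Z$.

**Deep ReLU neural networks.** A network is a finite directed acyclic graph. Each non-input unit computes an affine function of its predecessors, optionally followed by ReLU, and the last units are the outputs. Weights and biases lie in $2^{-L}\mathbb Z\cap[-2^L,2^L]$. The size $\mathsf S(G)$ is the number of units plus the number of edges.

**Grids.** For a power of two $h$, let $\mathcal Q_h$ be the set of cubes $h(z+[0,1)^d)$, $z\in\mathbb Z^d$. Other values of $h$ are rounded down to a power of two.

Fix an integer $r\ge1$. On each $Q\in\mathcal Q_h$, let $\Pi_h$ be the $L^2(Q)$ projection onto polynomials of degree less than $r$ in each variable. Its kernel is bounded by $Ch^{-d}$, so it is bounded on every $L^q(Q)$.

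### 2.2 Score-based generative models

**OU process.** Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim P_0$, and let $P_t,p_t$ be the law and density of $X_t$. Given a score estimate $\phi$, the sampler is
$$d\hat Y_u=\big(\hat Y_u+2\phi(\hat Y_u,T-u)\big)du+\sqrt2\,dB'_u,\qquad \hat Y_0\sim N(0,I_d).\tag{1}$$
Write $\hat P_t$ for the law of $\hat Y_{T-t}$.

Put $\sigma(t)=\sqrt{e^{2t}-1}$. Then $e^tX_t$ has law $P^{\sigma(t)}$, where $P^\sigma=P_0*\varphi_\sigma$ has density $p^\sigma$. Likewise let $\hat P^{\sigma(t)}$ be the law of $e^t\hat Y_{T-t}$. We always use the time range $[\underline t,T]$ defined by
$$\sigma(\underline t)=\underline\sigma:=4^{-L},\qquad\sigma(T)=\bar\sigma:=4^L.$$

**Score matching.** On $\Omega=\mathbb R^d\times[\underline\sigma,\bar\sigma]$ set
$$\nu(d\sigma)=d\sigma/\sigma,\qquad\mu(dy,d\sigma)=p^\sigma(y)\,dy\,\nu(d\sigma).$$
The normalized score is
$$f^*(y,\sigma)=\sigma\nabla\log p^\sigma(y)=-\mathbb E[Z\mid X_0+\sigma Z=y].$$
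Let $\mathcal F$ be the set of measurable $f:\Omega\to[-L,L]^d$. We parametrize $\phi(x,t)=e^t\sigma(t)^{-1}f(e^tx,\sigma(t))$. Since $e^{2t}\sigma^{-2}dt=d\sigma/\sigma$, the score matching loss and the denoising loss become
$$\mathcal L(f)=\|f-f^*\|^2_{L^2(\mu)},\qquad\ell(f,x)=\int_{\underline\sigma}^{\bar\sigma}\mathbb E|f(x+\sigma Z,\sigma)+Z|^2\,\nu(d\sigma).$$
By orthogonality, $\mathbb E\,\ell(f,X_0)-\mathcal L(f)$ is nonnegative and does not depend on $f$.

**Training.** A *block* is a network $G:\mathbb R^{2d+1}\to\mathbb R^d$. It acts on $\mathcal F$ by
$$G[f](y,\sigma)=\big[G(y,\sigma,f(y,\sigma))\big]_L.$$
Let $\eta$ be the power of two in $(\frac1{2L},\frac1L]$, and put
$$\lambda_j=(1+3\eta)^j\lambda_0,\qquad\lambda_0=2^{16}dL^7/n.$$
Split the data into $L$ disjoint batches of size $m=\lfloor n/L\rfloor$, and let $\hat\ell_k$ be the average of $\ell$ over batch $k$. Starting from $f_0=0$, define
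$$G_k\in\operatorname*{arg\,min}_G\ \big\{\hat\ell_k(G[f_{k-1}])+\lambda_{2k-1}\mathsf S(G)\big\},\qquad f_k=G_k[f_{k-1}],\qquad k=1,\dots,L.\tag{2}$$
There are finitely many blocks of each size, so minimizers exist. Ties are broken by a fixed rule. The result $\hat f=f_L$ is a single ReLU network.

**Problem statement.** Run (1) with the score $\hat\phi$ given by $\hat f$. We bound the error of $\hat P_{t_0}$ for each $t_0$, and the error of the final output $\hat P:=\hat P^{\underline\sigma}$.

## 3 Main Results

### 3.1 Assumptions

Theorems 1–3 use neither of the following assumptions.

**Assumption 1 (Tails).** For some $\gamma>0$, $\ \mathbb P(|X_0|_\infty\ge R)\le KR^{-\gamma}$ for all $R\ge1$.

**Assumption 2 (Besov Class of Density).** Let $s>0$, $1\le q\le\infty$ and $r=\lfloor s\rfloor+1$, and let $\mathcal D$ be $\mathbb R^d$ or $[0,1]^d$. The law $P_0$ has a density $p_0$ that vanishes outside $\mathcal D$. Its $r$-th modulus of smoothness in $\mathcal D$ satisfies $\omega_r(p_0,h)_{L^q(\mathcal D)}\le Kh^s$ for $0<h\le1$.

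Assumption 2 covers balls of Besov, Sobolev and Hölder spaces. On the cube it allows a jump at the boundary. We use it only through the Whitney–Brudnyi estimate [18], which states that for powers of two $h\le1$,
$$\|p_0-\Pi_hp_0\|_q\le C\,\omega_r(p_0,h)_{L^q(\mathcal D)}.\tag{3}$$

### 3.2 Score approximation and estimation by deep neural networks

#### 3.2.1 Neural network score approximation

Let $\bar f=[f^*]_L$ and $\mathcal B=[-8^L,8^L)^d$. A *cell of width $h$* is a set $Q\times J$, where $h\in[\underline\sigma,\bar\sigma]$ is a power of two, $Q\in\mathcal Q_h$ lies in $\mathcal B$, and $J\subset[\underline\sigma,\bar\sigma]$ is an interval.

**Theorem 1 (Local Score Approximation).** *Let $E=Q\times J$ be a cell of width $h$ of one of two types.*

*(A) $J\subset[h,2h]$. Put $\mathrm{Bias}(E)=0$.*

*(B) $J\subset(0,h]$ and $P_0$ has a density. With $\rho=p_0-\Pi_hp_0$, put*
$$\mathrm{Bias}(E)=\int_J\int_Q\big(|\varphi_\sigma*\rho|+\sigma|\nabla\varphi_\sigma*\rho|\big)\,dy\,\nu(d\sigma).$$
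*Then there is a network $g\in\mathcal F$ with $\mathsf S(g)\lesssim1$ and $\int_E|g-\bar f|\,d\mu\lesssim\mathrm{Bias}(E)+1/n$.*

#### 3.2.2 Neural network score estimation

**Theorem 2 (Local Oracle Inequalities).** *For every $P_0$ there is an event $\mathcal A$ of probability at least $1-1/n$ on which the following holds. For all networks $g\in\mathcal F$ and $\chi:\Omega\to[0,1]$, with $S=\mathsf S(g)+\mathsf S(\chi)$,*
$$\int\chi|\hat f-f^*|_1\,d\mu\le2\int\chi|g-f^*|_1\,d\mu+C\Big(\lambda_0S\int\chi^2d\mu\Big)^{1/2}+C\lambda_0S,\tag{4}$$
$$\int_{\{\chi=1\}}|\hat f-f^*|^2d\mu\le\int_{\{\chi>0\}}|g-f^*|^2d\mu+C\lambda_0S.\tag{5}$$

The size of $\hat f$ appears in neither bound. This allows us to apply them one cell at a time.

### 3.3 Distribution estimation errors of SGMs

Define $\tau_n=\mathbb P(|X_0|_\infty>n)$ and $\psi(x)=\min\{x,\sqrt{x/n}\}$, and put
$$\Phi_n(h)=\sum_{Q\in\mathcal Q_h}\min\{P_0(Q),1/n\},\qquad\Psi_n(h)=\sum_{Q\in\mathcal Q_h}\psi(P_0(Q)).$$
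By subadditivity, both sums are nonincreasing in $h$, and $\Phi_n\ge1/n$, $\Psi_n\ge n^{-1/2}$.

**Theorem 3 (Arbitrary Targets).** *Let $P_0$ be any distribution on $\mathbb R^d$. On $\mathcal A$, for all $t_0\in[\underline t,T]$,*
$$\int_{t_0}^T\mathbb E_{X_t}|\hat\phi(X_t,t)-\nabla\log p_t(X_t)|^2dt\lesssim\Phi_n(\sigma(t_0))+\tau_n,\tag{6}$$
$$\mathsf{TV}(P_{t_0},\hat P_{t_0})\lesssim\Psi_n(\sigma(t_0))+\tau_n.\tag{7}$$
*If $P_0$ has a density, then on $\mathcal A$, for every fixed order $r$,*
$$\mathsf{TV}(P_0,\hat P)\lesssim\min_{h\in\{1,2^{-1},\dots,2^{-L}\}}\big\{\|p_0-\Pi_hp_0\|_1+\Psi_n(h)\big\}+\tau_n.\tag{8}$$

**Corollary 1 (Distribution Estimation Error of $P_{t_0}$).** *On $\mathcal A$, the following hold for all $t_0\in[\underline t,1]$.*

*(i) Under Assumption 1,*
$$\mathsf{TV}(P_{t_0},\hat P_{t_0})\lesssim(nt_0^{d/2})^{-\min\{1/2,\ \gamma/(\gamma+d)\}}.$$
*For $\gamma\ge d$ this equals $n^{-1/2}t_0^{-d/4}$.*

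*(ii) If $P_0$ is sub-Gaussian, the left side of (6) is $\lesssim n^{-1}t_0^{-d/2}$.*

*(iii) Suppose $P_0$ is supported in $[-1,1]^d$ and charges at most $Kh^{-k}$ cubes of $\mathcal Q_h$ for all $h\le1$. Then the left sides of (6) and (7) are $\lesssim n^{-1}t_0^{-k/2}$ and $\lesssim n^{-1/2}t_0^{-k/4}$, respectively.*

Our main result concerns $P_0$ itself.

**Theorem 4 (Adaptive Minimax Rate).** *Put*
$$\gamma_*=d+\frac{d^2}s\Big(1-\frac1q\Big),\qquad\varepsilon_n=n^{-1/(1+d/s+\max\{1,\gamma_*/\gamma\})}.$$
*(i) Under Assumptions 1 and 2, $\mathsf{TV}(P_0,\hat P)\lesssim\varepsilon_n$ with probability at least $1-1/n$, and hence also in expectation.*

*(ii) If $\mathcal D=\mathbb R^d$ and $K\ge K_0(d,s,q,\gamma)$, then every estimator $\tilde P$ has $\sup_{P_0}\mathbb E\,\mathsf{TV}(P_0,\tilde P)\ge c\,\varepsilon_n$ over this class, for all large $n$.*

Sub-Gaussian laws satisfy Assumption 1 for every $\gamma$. Thus both density classes of [9] are learned at the rate $\tilde O(n^{-s/(2s+d)})$ for **every** $s>0$. This includes the cube with $s>1$, where Gao and Jiao [7] observed that the smoothing bias bound used in [9] fails.

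The polynomial-tail class of [10] satisfies our assumptions with $q=2$, our $\gamma$ being their $\gamma+1$. Our lower-bound densities lie in their class when its constants are large enough, so Theorem 4 also determines its minimax exponent. For example, when $d=1$ and $s=\gamma=2$, the rate improves from $n^{-8/29}$ to $n^{-2/5}$.

The next result explains the restriction $s\le2$ in earlier work.

**Proposition 1 (Limit of the KL Argument).** *Let $\mathcal H$ consist of the densities supported in $[0,3]^d$ that satisfy Assumption 2 with $\mathcal D=\mathbb R^d$, $q=\infty$ and $K$ large. For all large $n$, every $\sigma\ge0$ and every estimator $\tilde P$,*
$$\sup_{P_0\in\mathcal H}\Big\{\mathsf{TV}(P_0,P^\sigma)+\sqrt{\mathbb E\,\mathrm{KL}(P^\sigma\|\tilde P)}\Big\}\ge c\,n^{-\max\{\frac2{d+4},\ \frac s{2s+2d}\}}.$$
*For $s>2$ the right side exceeds $n^{-s/(2s+d)}$ by a power of $n$.*

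## 4 Proof Sketch

### 4.1 Proof sketch of Theorem 1

On one cell we replace the Gaussian kernel by a Taylor polynomial. The smoothed density and its gradient can then be computed with polylogarithmically many arithmetic operations. This follows the diffused-polynomial constructions of [4, 19]. After clipping and weighting by $p^\sigma$, the error of their ratio is linear in the errors of the numerator and denominator. No lower bound on the density is needed.

### 4.2 Proof sketch of Theorem 2

By (2), appending a block $G$ to $f_k$ lowers the empirical loss by at most about $\lambda_0\mathsf S(G)$. Passing to the population loss adds a slack proportional to $\mathsf S(G_k)/n$. A large block $G_k$ is selected only if $f_{k-1}$ had a large slack. Together these facts show that the slack contracts by a factor of four in each round. We then append the block that moves $\hat f$ towards $g$ by at most $\theta\chi$ in each coordinate. For small $\theta$, its gain measures an $L^1$ distance.

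### 4.3 Proof sketch of Theorems 3 and 4

Theorems 1 and 2 bound the $L^1$ score error on a cell $E$ by $\psi(\mu(E))+\mathrm{Bias}(E)$. The bound holds for all cells at once, so the cell widths can be chosen in the proof, separately for each noise level and each distance from the origin. A gradient estimate for the backward equation turns the summed error into a TV bound.

## 5 Conclusion and Discussion

### 5.1 Conclusion

One ReLU score network, trained with the denoising loss and a size penalty, gives nearly minimax TV rates for all smoothness orders and polynomial tail indices, with no density lower bound.

### 5.2 Limitations and future work

**One-shot training.** We do not know whether a single empirical risk minimization attains Theorem 4.

**Logarithms and dimension.** We have not optimized the logarithmic factors and claim no improvement in them over [9]. Their exponents grow with the ambient dimension, even in Corollary 1(iii).

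**Computation.** As in [9], the minimizers are exact and the sampler runs in continuous time.

# Appendix

## A Score Approximation by Deep Neural Networks

### A.1 Auxiliary approximation lemmas

**Lemma 1.** *Consider a circuit with at most $k$ gates, each a real constant or one of $+,-,\times,\max,\min$ and reciprocal. Suppose that on a set of inputs, all inputs and gate values have modulus at most $2^k$, and reciprocal gates receive positive numbers. Then a network of size at most $Ck^C$ computes the outputs on that set to within $2^{-k}$.*

*Proof.* Put $k'=(2k+4)(k+1)$. We replace each gate by a network of size polynomial in $k'$ that is accurate to $2^{-k'}$ for arguments of modulus at most $2^{k'}$. For reciprocals we require this only on $[2^{-k'},2^{k'}]$.

Each gate is $4^{k+1}$-Lipschitz within distance $2^{-k-1}$ of its true arguments. By induction, the error after $j\le k$ gates is at most $2^{(2k+3)j-k'}\le2^{-k-1}$. It remains to construct the replacements.

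Sums, differences, maxima and minima are exact. Chains of weights $2$ or $1/2$ multiply by powers of two, and give constants through their binary expansions. For products, use $4xy=(x+y)^2-(x-y)^2$, rescaling, and Yarotsky's estimate [20]: with $\Lambda(x)=2\min\{x,1-x\}$,
$$\Big|x^2-x+\sum_{j=1}^N4^{-j}\Lambda^{\circ j}(x)\Big|\le4^{-N}\qquad(0\le x\le1).$$
This proves the lemma for circuits without reciprocals.

Finally, let $2^{-k'}\le x\le2^{k'}$ and $z=1-2^{-k'}x$. Then
$$2^{-k'}\prod_{j=0}^{4k'-1}(1+z^{2^j})=\frac{1-z^{16^{k'}}}x,$$
which is within $2^{k'}\exp(-4^{k'})$ of $1/x$. The left side is a reciprocal-free circuit with $O(k')$ gates and values at most $16^{k'}$. The case already proved supplies its network. ∎

**Lemma 2.** *For every cell $E$ there is a network $\chi:\Omega\to[0,1]$ of size $\lesssim1$ that vanishes outside $E$ and satisfies $\mu(E\setminus\{\chi=1\})\le C/n$.*

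*Proof.* Round the endpoints of the $d+1$ sides of $E$ inwards to multiples $a_i,b_i$ of $8^{-L}$. Set
$$\chi(x)=\max\Big\{0,\ \min_i\min\{1,\,8^L(x_i-a_i),\,8^L(b_i-x_i)\}\Big\}.$$
Every point of $E\setminus\{\chi=1\}$ is within $2\cdot8^{-L}$ of a face of $E$. Each one-dimensional marginal of $\mu$ has density at most $4^L$, which gives the bound. ∎

### A.2 Proof of Theorem 1

Write $Q=y_Q+h[0,1)^d$, $\xi=(y-y_Q)/h$ and $\varsigma=\sigma/h$. Let $\mathsf m$ be the image under $x\mapsto(x-y_Q)/h$ of $P_0$ in case (A), and of $\Pi_hp_0\,dx$ in case (B). For the kernels $\mathsf k_0=\varphi_1$ and $\mathsf k_j=\partial_j\varphi_1$, $1\le j\le d$, put
$$I_j(\xi,\varsigma)=\int\varsigma^{-d}\,\mathsf k_j\big((\xi-x)/\varsigma\big)\,\mathsf m(dx).$$

**Step 1: a circuit for $I_j$.** Fix $j$. The kernel $\mathsf k_j$ is a product of $d$ factors, each the one-dimensional Gaussian density or its derivative. Truncating the exponential series after $25L^2$ terms gives polynomials $T_1,\dots,T_d$ that approximate these factors to within $4^{-L}$ on $[-3L,3L]$.

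In case (A), $1\le\varsigma\le2$. Discard the points $x\notin[-2L,2L+1]^d$, and replace $\mathsf k_j$ by $\prod_iT_i$ on the rest. The total error is at most $C(Le^{-L^2/2}+4^{-L})\le C/n$. The result is a polynomial of degree $O(L^2)$ in $(\xi,1/\varsigma)$.

In case (B), $16^{-L}\le\varsigma\le1$. On each cube $z+[0,1)^d$, the measure $\mathsf m$ has density $\sum_\alpha c_{z,\alpha}(x-z)^\alpha$, with $\alpha_i<r$ and $|c_{z,\alpha}|\le C$. Substitute $x=\xi-\varsigma w$, restrict to $w\in[-L,L]^d$, and replace $\mathsf k_j$ by $\prod_iT_i$. The error is at most $C(e^{-L^2/2}+L^d4^{-L})\le C/n$.

Only cubes with $|z|_\infty\le L+1$ now contribute. Each term is $c_{z,\alpha}$ times a product of the integrals
$$\int_{[(\xi_i-z_i-1)/\varsigma]_L}^{[(\xi_i-z_i)/\varsigma]_L}T_i(w)\,(\xi_i-z_i-\varsigma w)^{\alpha_i}\,dw.$$
Each integral is a polynomial of degree $O(L^2)$ in $\xi_i$, $\varsigma$ and its two limits.

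In both cases we obtain $\tilde I_j$ with $|\tilde I_j-I_j|\le C/n$ on $E$. It is computed from $(y,\sigma)$ by $\lesssim1$ gates, whose values are at most $2^{CL^3}$.

**Step 2: the ratio.** For $a,\tilde a>0$ and $w,\tilde w\in\mathbb R^d$,
$$a\,\big|[\tilde w/\tilde a]_L-[w/a]_L\big|\le|\tilde w-w|+2\sqrt dL\,|\tilde a-a|.\tag{9}$$
Indeed, $a[w/a]_L=[w]_{La}$. Replacing $a[\tilde w/\tilde a]_L$ by $[\tilde w]_{L\tilde a}$ costs at most $\sqrt dL|\tilde a-a|$. Finally, scalar clipping is $1$-Lipschitz in both its argument and its level.

Apply (9) with
$$a=h^dp^\sigma(y),\quad w=h^d\sigma\nabla p^\sigma(y),\quad\tilde a=\max\{\tilde I_0,1/n\},\quad\tilde w=(\tilde I_1,\dots,\tilde I_d).$$
Then $[w/a]_L=\bar f$ and $|\tilde a-a|\le|\tilde I_0-a|+1/n$. The difference $(a,w)-(I_0,\dots,I_d)$ is zero in case (A). In case (B) it equals $h^d(\varphi_\sigma*\rho,\ \sigma\nabla\varphi_\sigma*\rho)$. Integrating (9) over $E$ against $h^{-d}dy\,\nu(d\sigma)$ gives
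$$\int_E\big|[\tilde w/\tilde a]_L-\bar f\big|\,d\mu\lesssim\mathrm{Bias}(E)+1/n.$$
By Lemma 1, a network of size $\lesssim1$ computes $\tilde w/\tilde a$ on $E$ to within $1/n$. Let $g$ be this network clipped at $L$. Since $\mu(\Omega)\le3L$, the theorem follows. ∎

## B Neural Network Score Estimation

In this appendix $\|\cdot\|$ is the $L^2(\mu)$ norm. Put $M=12dL^3$ and $\kappa=2^{11}dL^6/n$. Then
$$\eta\le1/4,\qquad16\kappa\le\eta\lambda_0,\qquad\lambda_{2L}\le e^6\lambda_0,\qquad M\le n\lambda_0.$$
For $f\in\mathcal F$ we have $0\le\ell(f,x)\le3L\cdot d(L+1)^2\le M$, and hence $\mathcal L(f)\le M$.

There is a constant $c_0=c_0(d)$ with the following properties.

- The identity block has size at most $c_0$.
- The map $f\mapsto G'[G[f]]$ is given by a block of size at most $\mathsf S(G)+\mathsf S(G')+c_0$.
- The damped map $G^\eta[f]=(1-\eta)G[f]+\eta f$ is given by a block of size at most $\mathsf S(G)+c_0$.

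Expanding the square gives
$$\mathcal L(f)-\mathcal L(G^\eta[f])=(1-\eta)\Big(\mathcal L(f)-\mathcal L(G[f])+\eta\|f-G[f]\|^2\Big).\tag{10}$$

### B.1 Uniform deviation bound

**Lemma 3.** *With probability at least $1-1/n$, the following holds for all $k\le L$ and all blocks $G,G'$ of size at most $n^2$. Writing $F=G[f_{k-1}]$ and $F'=G'[f_{k-1}]$,*
$$\big|\mathcal L(F)-\mathcal L(F')-\hat\ell_k(F)+\hat\ell_k(F')\big|\le\eta\|F-F'\|^2+\kappa\big(\mathsf S(G)+\mathsf S(G')\big).\tag{11}$$

*Proof.* Condition on the first $k-1$ batches, and let $W=\ell(F,X_0)-\ell(F',X_0)$. Then $|W|\le M$ and $\mathbb EW=\mathcal L(F)-\mathcal L(F')$. Since $\sqrt\ell$ is an $L^2$ norm, the triangle inequality gives $\mathbb EW^2\le4M\|F-F'\|^2$. Variance bounds of this form appear in [5, 9].

By Bernstein's inequality, outside an event of probability $e^{-u}$, the batch mean of $W$ exceeds $\mathbb EW$ by at most
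$$\|F-F'\|\sqrt{8Mu/m}+2Mu/m\le\eta\|F-F'\|^2+\frac{4Mu}{\eta m}.$$
Take $u=7L(\mathsf S(G)+\mathsf S(G'))$, and note that $28LM/(\eta m)\le\kappa$.

A block of size $S\le n^2$ is a list of $S$ units and edges. Each entry has at most $3(n^2+2d+1)^2(2\cdot4^L+1)\le e^{6L}$ possible descriptions. A union bound over ordered pairs of blocks and over rounds gives failure probability at most
$$L\Big(\sum_{S\ge1}e^{-LS}\Big)^2\le4Le^{-2L}\le1/n.\qquad∎$$

Let $\mathcal A$ be the event of Lemma 3.

### B.2 Contraction across rounds

Call $f$ *$(\lambda,\Delta)$-stable* if $\mathcal L(f)-\mathcal L(G[f])\le\lambda\mathsf S(G)+\Delta$ for every block $G$.

**Lemma 4.** *On $\mathcal A$, if $f_{k-1}$ is $(\lambda_{2k-2},\Delta)$-stable with $\Delta\ge0$, then $f_k$ is $(\lambda_{2k},\ \Delta/4+3c_0\lambda_{2k})$-stable.*

*Proof.* Write $\lambda=\lambda_{2k-2}$, $\lambda'=\lambda_{2k-1}$ and $\hat S=\mathsf S(G_k)$.

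**Step 1: the selected block is small.** Comparison with the identity block in (2) gives
$$\lambda'\hat S\le\lambda'c_0+\hat\ell_k(f_{k-1})-\hat\ell_k(f_k).$$
In particular $\hat S\le c_0+n$, so (11) applies. Using (11), then (10), and then stability of $f_{k-1}$ against $G_k^\eta$, we get
$$\lambda'\hat S\le\lambda'c_0+\frac{\lambda(\hat S+c_0)+\Delta}{1-\eta}+\kappa(\hat S+c_0).$$
Since $1/(1-\eta)\le1+4\eta/3$, we have $\lambda'-\lambda/(1-\eta)-\kappa\ge\eta\lambda\ge16\kappa$. Therefore
$$16\kappa\hat S\le\tfrac43\Delta+4c_0\lambda.\tag{12}$$

**Step 2: stability of $f_k$.** Fix a block $G$, and put $S=\mathsf S(G)$. If $S>n$, the claim follows from $\mathcal L(f_k)\le n\lambda_0$.

Otherwise $G_k$ followed by $G^\eta$ is a competitor in (2), of size at most $\hat S+S+2c_0\le n^2$. Hence
$$\hat\ell_k(f_k)-\hat\ell_k(G^\eta[f_k])\le\lambda'(S+2c_0).$$
By (11),
$$\mathcal L(f_k)-\mathcal L(G^\eta[f_k])\le(\lambda'+\kappa)(S+2c_0)+2\kappa\hat S+\eta(1-\eta)^2\|f_k-G[f_k]\|^2.$$
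Rewrite the left side by (10). Its quadratic term is at least the one on the right, so both can be dropped. Since $(\lambda'+\kappa)/(1-\eta)\le\lambda_{2k}$,
$$\mathcal L(f_k)-\mathcal L(G[f_k])\le\lambda_{2k}(S+2c_0)+\tfrac83\kappa\hat S.$$
By (12), the last term is at most $\frac29\Delta+\frac23c_0\lambda$. ∎

### B.3 Proof of Theorem 2

The function $f_0$ is $(\lambda_0,M)$-stable. After $L$ applications of Lemma 4, the slack is at most $4^{-L}M+4c_0\lambda_{2L}\le C\lambda_0$. Thus, on $\mathcal A$,
$$\mathcal L(\hat f)-\mathcal L(G[\hat f])\le C\lambda_0\mathsf S(G)\qquad\text{for every block }G.\tag{13}$$
For an admissible weight $\theta>0$, take
$$G(y,\sigma,z)=z+[g(y,\sigma)-z]_{\theta\chi(y,\sigma)}.$$
This block has size at most $CS$. Each coordinate of $G[\hat f]$ lies between those of $\hat f$ and $g$, so the outer clipping is inactive.

**Proof of (5).** Take $\theta=2L$. Then $G[\hat f]=g$ where $\chi=1$, and $G[\hat f]=\hat f$ where $\chi=0$. Everywhere, $|G[\hat f]-f^*|^2\le|\hat f-f^*|^2+|g-f^*|^2$. Substituting into (13) gives (5).

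**Proof of (4).** Fix a coordinate $i$, and put $a=g_i-\hat f_i$ and $w=[a]_{\theta\chi}$. This $w$ maximizes $2wa-w^2$ over $|w|\le\theta\chi$. Hence
$$(\hat f_i-f_i^*)^2-(\hat f_i+w-f_i^*)^2=2wa-w^2+2w(f_i^*-g_i)\ge2\theta\chi|a|-\theta^2\chi^2-2\theta\chi|g_i-f_i^*|.$$
Sum over $i$, integrate, and use (13). With $V=\int\chi^2d\mu\le3L$,
$$\int\chi|g-\hat f|_1d\mu\le\int\chi|g-f^*|_1d\mu+\frac{d\,\theta V}2+\frac{C\lambda_0S}\theta.$$
Let $\theta$ be the largest power of two not exceeding $\min\{1,\sqrt{\lambda_0S/V}\}$. This minimum is at least $n^{-1/2}$, so $\theta$ is admissible. The triangle inequality gives (4). ∎

## C Convergence of SGMs under $L^1$ Score Error

Let $e(\sigma)=\int|\hat f(y,\sigma)-f^*(y,\sigma)|\,p^\sigma(y)\,dy$.

**Lemma 5.** *For every $\sigma_0\in[\underline\sigma,\bar\sigma]$,*
$$\mathsf{TV}(P^{\sigma_0},\hat P^{\sigma_0})\le\tau_n+\frac Cn+18\sqrt d\,L\int_{\sigma_0}^{\bar\sigma}\frac{e(\sigma)}{\sqrt{\sigma^2-\sigma_0^2}}\,d\sigma.$$

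*Proof.* Put $v=\sigma^2$, $v_0=\sigma_0^2$, $\bar v=\bar\sigma^2$ and $b(y,v)=\hat f(y,\sqrt v)/\sqrt v$. In the clock $\bar v-v$, the process $e^t\hat Y_{T-t}$ has drift $b$ and unit diffusion coefficient.

Its initial law is $\hat P^{\bar\sigma}=N(0,I_d)*\varphi_{\bar\sigma}$. Therefore
$$\mathsf{TV}(P^{\bar\sigma},\hat P^{\bar\sigma})\le\mathbb E\min\{1,|X_0-Z|/\bar\sigma\}\le\tau_n+C/n.$$

**Step 1: duality.** Fix $\zeta\in C_c^\infty$ with $|\zeta|\le1$. The drift $b$ is bounded and Lipschitz. By Schauder theory [21, Ch. IV, Thm. 5.1], the problem
$$\partial_vu=\tfrac12\Delta u+b\cdot\nabla u,\qquad u(\cdot,v_0)=\zeta$$
has a solution with $u,\nabla u,\nabla^2u,\partial_vu$ bounded and continuous. Itô's formula gives $|u|\le1$ and $\int u(\cdot,\bar v)\,d\hat P^{\bar\sigma}=\int\zeta\,d\hat P^{\sigma_0}$.

The density $p=p^{\sqrt v}$ solves $\partial_vp=\frac12\Delta p$. Integration by parts gives
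$$\frac d{dv}\int up=\int\nabla u\cdot(bp-\nabla p).$$
Consequently
$$\Big|\int\zeta\,d(P^{\sigma_0}-\hat P^{\sigma_0})\Big|\le2\,\mathsf{TV}(P^{\bar\sigma},\hat P^{\bar\sigma})+\int_{v_0}^{\bar v}\|\nabla u(\cdot,v)\|_\infty\frac{e(\sqrt v)}{\sqrt v}\,dv.\tag{14}$$

**Step 2: gradient estimate.** Fix $v>v_0$, and let $v_1=v-(v-v_0)/(8\pi^2dL^2)$. Since $v_1\ge v/2$, we have $|b|\le\beta:=\sqrt{2d}\,L/\sqrt v$ on $[v_1,v]$. Put
$$\Gamma=\sup_{v_1<w\le v}\sqrt{w-v_1}\,\|\nabla u(\cdot,w)\|_\infty<\infty.$$
Apply Duhamel's formula from time $v_1$, together with $\|\nabla\varphi_{\sqrt w}*F\|_\infty\le w^{-1/2}\|F\|_\infty$. This gives
$$\|\nabla u(\cdot,w)\|_\infty\le\frac1{\sqrt{w-v_1}}+\int_{v_1}^w\frac{\beta\Gamma\,dw'}{\sqrt{(w-w')(w'-v_1)}}=\frac1{\sqrt{w-v_1}}+\pi\beta\Gamma.$$
Since $\pi\beta\sqrt{v-v_1}\le1/2$, we get $\Gamma\le2$. Hence $\|\nabla u(\cdot,v)\|_\infty\le18\sqrt dL/\sqrt{v-v_0}$.

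Insert this into (14), substitute $v=\sigma^2$, and take the supremum over $\zeta$. ∎

## D Distribution Estimation

Throughout this appendix we work on $\mathcal A$.

### D.1 Summing the local errors

For $E\subset\Omega$, let $\delta(E)=\int_E(|f^*-\bar f|+|f^*-\bar f|^2)\,d\mu$. By conditional Jensen,
$$\int|f^*-\bar f|^2p^\sigma dy\le d\,\mathbb E(|Z_1|-L)_+^2\le de^{-L^2/2}.$$
Hence $\delta(\mathbb R^d\times J)\le C\nu(J)/n$. Since $\hat f$ and $\bar f$ are clipped, every Borel set $E$ satisfies
$$\int_E\big(|\hat f-f^*|+|\hat f-f^*|^2\big)d\mu\lesssim\mu(E)+\delta(E).\tag{15}$$

**Lemma 6.** *For every cell $E$ of type (A) or (B),*
$$\int_E|\hat f-f^*|\,d\mu\lesssim\psi(\mu(E))+\mathrm{Bias}(E)+\delta(E).$$
*For type (A), also $\int_E|\hat f-f^*|^2d\mu\lesssim\min\{\mu(E),1/n\}+\delta(E)$.*

*Proof.* If $\mu(E)\le1/n$, use (15).

Otherwise $1/n\le\sqrt{\mu(E)/n}=\psi(\mu(E))$. Take $g$ from Theorem 1 and $\chi$ from Lemma 2, so that $\lambda_0S\lesssim1/n$ and $\int\chi^2d\mu\le\mu(E)$. Use (15) on $E\setminus\{\chi=1\}$, and use (4) or (5) on the rest. For (5), note that $|g-\bar f|^2\le2\sqrt dL|g-\bar f|$. ∎

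Let $a\in[\underline\sigma,\bar\sigma/2]$ be a power of two, and let $J\subset[a,2a]$ be an interval of positive length. For $U\subset\mathbb R^d$ define
$$\pi_J(U)=\frac{\mu(U\times J)}{\nu(J)},\qquad\mathcal E(U,J)=\frac1{\sqrt{\nu(J)}}\int_{U\times J}|\hat f-f^*|\,d\mu,\qquad\mathcal E(a)=\sup_{J\subset[a,2a]}\mathcal E(\mathbb R^d,J).$$
Since $\nu(J)\le1$, (15) gives
$$\mathcal E(U,J)\lesssim\pi_J(U)+1/n.\tag{16}$$

Now let $h\in[a,\bar\sigma]$ be a power of two, and let $U\subset\mathcal B$ be a union of cubes of $\mathcal Q_h$. The cells $Q\times J$ have type (A) if $h=a$. If $h>a$ and $P_0$ has a density, they have type (B). Summing Lemma 6 gives, for every $q\in[1,\infty]$,
$$\mathcal E(U,J)\lesssim\sum_{Q\in\mathcal Q_h,\,Q\subset U}\psi(\pi_J(Q))+\mathbf 1_{h>a}\,\mathrm{vol}(U)^{1-1/q}\|p_0-\Pi_hp_0\|_q+\frac1n.\tag{17}$$
For the first term we used $\psi(wx)\le\sqrt w\,\psi(x)$ for $w\le1$. For the second we used the inequalities of Hölder and Young, with $\sigma\|\nabla\varphi_\sigma\|_1\le\sqrt d$.

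Next we compare $\pi_J$ with $P_0$. We have $\sigma\le2h$ on $J$, and $\mathbb P(|Z|_\infty>L)\le C/n$. So $\pi_J(Q)$ is at most the $P_0$-mass of the $(4L+3)^d$ cubes centred around $Q$, plus a remainder whose sum over $Q$ is at most $C/n$. Monotonicity and subadditivity give
$$\sum_{Q\in\mathcal Q_h}\psi(\pi_J(Q))\lesssim\Psi_n(h),\qquad\sum_{Q\in\mathcal Q_h}\min\{\pi_J(Q),1/n\}\lesssim\Phi_n(h).\tag{18}$$
Also $\pi_J(\mathcal B^c)\le\tau_n+C/n$. Using (17) with $q=1$ on $\mathcal B$, and (16) on $\mathcal B^c$, we obtain
$$\mathcal E(a)\lesssim\Psi_n(h)+\mathbf 1_{h>a}\|p_0-\Pi_hp_0\|_1+\tau_n.\tag{19}$$

**Lemma 7.** *For $\sigma_0\in[\underline\sigma,\bar\sigma]$, with an empty maximum read as zero,*
$$\mathsf{TV}(P^{\sigma_0},\hat P^{\sigma_0})\lesssim\max_{a>\sigma_0/2}\mathcal E(a)+\tau_n+1/n.$$

*Proof.* Cut the integral in Lemma 5 at the powers of two and at the points $\sigma_0(1+2^j)$, $j\ge-2L$. Since $e\le\sqrt d(L+1)$, the range $\sigma\le\sigma_0(1+4^{-L})$ contributes at most $CL2^{-L}$.

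There are $O(L)$ other pieces. Each piece $J$ lies in some $[a,2a]$ with $a>\sigma_0/2$, and in some $[\sigma_0+l,\sigma_0+2l]$. On it, $\sigma/\sqrt{\sigma^2-\sigma_0^2}\le\sqrt{2a/l}$ and $\nu(J)\le l/a$. Its contribution is therefore at most $\sqrt2\,\mathcal E(a)$. ∎

### D.2 Proof of Theorem 3

For (6), sum the second bound of Lemma 6 over the cells $Q\times[a,2a]$ of width $a$, and use (15) outside $\mathcal B$. By (18), each $a$ contributes $\lesssim\Phi_n(a)+\tau_n$. There are $O(L)$ values $a>\sigma(t_0)/2$, and each has $\Phi_n(a)\le\Phi_n(\sigma(t_0))$.

For (7), combine Lemma 7 with (19) for $h=a$. Total variation is unchanged by the scaling $e^{t_0}$.

For (8), fix $h$. Use (19) with width $h$ when $a<h$, and with width $a$ otherwise. Lemma 7 then bounds $\mathsf{TV}(P^{\underline\sigma},\hat P)$ as required.

It remains to bound the early stopping error. On $Q\in\mathcal Q_h$,
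$$|\Pi_hp_0|+h|\nabla\Pi_hp_0|\le Ch^{-d}P_0(Q).$$
So translating $\mathbf 1_Q\Pi_hp_0$ by $w$ changes it by at most $CP_0(Q)|w|/h$ in $L^1$. Sum over $Q$ and average over $w=\underline\sigma Z$. For $h\ge2^{-L}$ this gives
$$\|p_0-p^{\underline\sigma}\|_1\le2\|p_0-\Pi_hp_0\|_1+C/n,\tag{20}$$
which completes the proof. ∎

### D.3 Proof of Corollary 1

Let $U_1=[-1,1)^d$, and let $U_R=[-R,R)^d\setminus[-R/2,R/2)^d$ for $R=2,4,\dots$. Suppose a probability measure $\varpi$ satisfies $\varpi(U_R)\le CR^{-\gamma}$, and let $h\le1$ be a power of two. By Cauchy–Schwarz,
$$\sum_{Q\in\mathcal Q_h,\,Q\subset U_R}\psi(\varpi(Q))\le C\min\Big\{R^{-\gamma},\ \Big(\frac{R^{d-\gamma}}{nh^d}\Big)^{1/2}\Big\}.\tag{21}$$

Let $h$ be the power of two in $(\sqrt{t_0}/2,\sqrt{t_0}]$, so that $h\le\sigma(t_0)$. Put $N=nh^d$.

(i) The claim is trivial if $N<1$. Otherwise take $\varpi=P_0$ in (21). Use the second bound for $R^{\gamma+d}\le N$ and the first bound for larger $R$. This gives $\Psi_n(h)\lesssim N^{-1/2}+N^{-\gamma/(\gamma+d)}$. Also $\tau_n\le Kn^{-\gamma}\le KN^{-\gamma/(\gamma+d)}$. Now apply (7).

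(ii) All but $1/n$ of the mass lies in $\lesssim h^{-d}$ cubes. Hence $\Phi_n(h)+\tau_n\lesssim h^{-d}/n$.

(iii) Here $\tau_n=0$, $\Phi_n(h)\le Kh^{-k}/n$ and $\Psi_n(h)\le\sqrt{Kh^{-k}/n}$. ∎

### D.4 Proof of Theorem 4(i)

Put $d_q=d(1-1/q)$ and $R_*=\varepsilon_n^{-1/\gamma}$. Then
$$n=R_*^{\gamma+\gamma d/s+\max\{\gamma,\gamma_*\}}\ge R_*^{\gamma+d+(\gamma+d_q)d/s}.\tag{22}$$
In particular $R_*^d\le n$, $R_*^{\gamma+d_q}\le n^s$ and $\tau_n\le K\varepsilon_n$.

**Step 1: early stopping.** Take $h=2^{-L}$, and let $R$ be the power of two in $[R_*,2R_*)$. On $[-R,R)^d$ use Hölder's inequality and (3). Outside it, use the $L^1$ boundedness of $\Pi_h$ on each cube. We get
$$\|p_0-\Pi_hp_0\|_1\le C(R_*^{d_q}n^{-s}+R_*^{-\gamma})\le C\varepsilon_n.$$
By (20) and Lemma 7, it remains to show $\mathcal E(a)\lesssim\varepsilon_n$ for all $a$.

**Step 2: $a\ge1$.** By (19) and the calculation in D.3,
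$$\mathcal E(a)\lesssim\Psi_n(1)+\tau_n\lesssim n^{-1/(1+\max\{1,d/\gamma\})}\le\varepsilon_n.$$

**Step 3: $a\le1/2$.** Let $J\subset[a,2a]$. Since $\sigma\le1$ on $J$, we have $\pi_J(|y|_\infty\ge R)\le CR^{-\gamma}$ for all $R>0$. By (16), the shells $U_R$ with $R>R_*$ together contribute $\lesssim\varepsilon_n$.

For each of the $O(L)$ shells with $R\le R_*$, define
$$h_R=\big(R^{d-\gamma-2d_q}/n\big)^{1/(2s+d)}\le1.$$
Let $h$ be the larger of $a$ and the power of two in $(h_R/2,h_R]$. By (17), (21) and (3),
$$\mathcal E(U_R,J)\lesssim\Big(\frac{R^{d-\gamma}}{nh_R^d}\Big)^{1/2}+R^{d_q}h_R^s+\frac1n=2\Big(\frac{R^{\gamma_*-\gamma}}n\Big)^{s/(2s+d)}+\frac1n.$$
If $\gamma\ge\gamma_*$, the last power is at most $n^{-s/(2s+d)}=\varepsilon_n$. Otherwise it is at most its value at $R=R_*$, which equals $R_*^{-\gamma}=\varepsilon_n$ by (22). Summing over the shells finishes the proof. ∎

## E Lower Bounds

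We use Assouad's lemma in the following form. Let laws $P_\epsilon$ be indexed by an $N$-dimensional binary cube. Suppose the loss of an estimator at $\epsilon$ is at least $\sum_jl_j(\epsilon)$, with $l_j\ge0$. Suppose also that whenever $\epsilon,\epsilon'$ differ only in coordinate $j$,
$$l_j(\epsilon)+l_j(\epsilon')\ge\Delta,\qquad\mathsf{TV}(P_\epsilon^{\otimes n},P_{\epsilon'}^{\otimes n})\le1-\alpha.$$
Then the maximal risk is at least $N\Delta\alpha/2$. This follows by averaging over $\epsilon$ and pairing neighbours.

Fix a smooth density $\rho_0$ supported in $(0,1)^d$ and equal to a constant $c_1>0$ on $[\frac14,\frac34]^d$.

### E.1 Proof of Theorem 4(ii)

Let $\zeta\ne0$ be smooth and supported in $(0,1)^d$, with $\int\zeta=0$ and $|\zeta|\le c_1/2$. Let $R\ge1$, $h\le1/2$ and $0<b\le R^{-\gamma-d}$. Choose $N=\lfloor R/(2h)\rfloor^d$ disjoint cubes $Q_j=x_j+h[0,1)^d$ in $R[\frac14,\frac34]^d$. For $\epsilon\in\{\pm1\}^N$ put
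$$p_\epsilon=(1-R^{-\gamma})\rho_0+R^{-\gamma-d}\rho_0(\cdot/R)+w_\epsilon,\qquad w_\epsilon=b\sum_j\epsilon_j\zeta\big((\cdot-x_j)/h\big).$$
These are densities with $p_\epsilon(x)\le C(1+|x|)^{-\gamma-d}$, so Assumption 1 holds.

The first two terms have uniformly bounded smoothness norms. For the third, $\|w_\epsilon\|_q+h^r\|\nabla^rw_\epsilon\|_q\le CbR^{d/q}$. Hence
$$\omega_r(w_\epsilon,v)_{L^q}\le CbR^{d/q}\min\{1,(v/h)^r\}\le CbR^{d/q}h^{-s}v^s.$$
Assumption 2 therefore holds if $bR^{d/q}h^{-s}\le1$. For $q=2$, interpolation bounds the Sobolev norm of order $s$ as well.

On $Q_j$ we have $p_\epsilon\ge c_1R^{-\gamma-d}/2$. So neighbours satisfy $\mathrm{KL}\le\chi^2\le Cb^2h^dR^{\gamma+d}$. If $nb^2h^dR^{\gamma+d}\le1$, then $\alpha\ge c$, by the inequality $1-\mathsf{TV}\ge\frac12e^{-\mathrm{KL}}$. Taking $l_j=\frac12|P_\epsilon-\tilde P|(Q_j)$ gives a risk of at least $cNbh^d\ge c'bR^d$.

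Both constraints hold with equality for each of the following choices.

1. Take $R=1$, $h=n^{-1/(2s+d)}$ and $b=h^s$. The risk is at least $cn^{-s/(2s+d)}$.
2. Take $R^{\gamma+\gamma d/s+\gamma_*}=n$, $h=R^{-(\gamma+d_q)/s}$ and $b=R^{-\gamma-d}$. The risk is at least $cR^{-\gamma}=cn^{-1/(1+d/s+\gamma_*/\gamma)}$.

The larger of the two rates is $\varepsilon_n$. The first family is supported in the unit cube, so it also gives the lower bound $n^{-s/(2s+d)}$ for the compactly supported and sub-Gaussian classes. ∎

### E.2 Proof of Proposition 1

Evaluating Fourier transforms at a fixed nonzero frequency where that of $\rho_0$ does not vanish gives
$$\|\rho_0-\rho_0*\varphi_\sigma\|_1\ge c\min\{\sigma^2,1\}.$$
This settles the case $\sigma\ge n^{-1/(d+4)}$.

For smaller $\sigma$ we use the difficulty of Hellinger estimation near zero, a phenomenon studied by Birgé [22]. Let $h=\max\{\sigma,n^{-1/(s+d)}\}$. Choose $N=\lfloor1/h\rfloor^d\le n$ disjoint cubes $Q_j=x_j+h[0,1)^d$ in $[2,3]^d$. For $\epsilon\in\{0,1\}^N$ put
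$$p_\epsilon=\Big(1-\frac{|\epsilon|_1}n\Big)\rho_0+\frac1{nh^d}\sum_j\epsilon_j\,\rho_0\big((\cdot-x_j)/h\big).$$
Since $1/(nh^d)\le h^s$, these densities lie in $\mathcal H$. Neighbours are at TV distance $1/n$, so $\alpha\ge(1-1/n)^n\ge1/4$.

Let $m_j(\epsilon)=P_\epsilon^\sigma(Q_j)$. Since $\mathbb P(\sigma|Z|_\infty\ge1)=o(1/n)$, we have $m_j(\epsilon)\le C/n$. Since $\sigma\le h$, any point of $Q_j$ remains in $Q_j$ with probability at least $c$ after adding $\sigma Z$. So flipping $\epsilon_j$ changes $m_j$ by at least $c/n$, and changes $\sqrt{m_j}$ by at least $c/\sqrt n$.

KL divergence dominates the squared Hellinger distance, and therefore
$$\mathrm{KL}(P_\epsilon^\sigma\|\tilde P)\ge\sum_j\Big(\sqrt{m_j(\epsilon)}-\sqrt{\tilde P(Q_j)}\Big)^2.$$
Assouad's lemma gives a KL risk of at least
$$\frac{cN}n\ge c'\min\big\{n^{-4/(d+4)},\ n^{-s/(s+d)}\big\}.$$
Taking square roots proves the proposition. ∎
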